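# A short proof of consistency for Bayesian matrix normal graphical models under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kundu and Risk (2021) state error bounds and sign consistency for the maximum a posteriori estimator of a precision matrix in a Bayesian matrix normal graphical model. We show that their theorem is false as printed, and give a short proof of all its conclusions, with the original constants, after three changes to its assumptions. The temporal dependence measure is normalized by the number of time points. The inverse-Wishart prior concentrates at a specified rate. The upper bound on the tuning parameter is proportional to the irrepresentability margin. Gaussian counterexamples show that none of the three changes can be omitted. The proof uses one exact matrix identity and one orthogonal projection in place of the restricted optimization problem, remainder expansion, and fixed point theorem of the usual graphical lasso analysis. The only nonelementary input is the Hanson–Wright inequality.

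**KEYWORDS**

graphical lasso, irrepresentability, matrix normal graphical models, precision matrix estimation, sign consistency

## 1 | INTRODUCTION

Brain functional networks are often described by the nonzero entries of a precision matrix, estimated from fMRI scans that are correlated in time. Matrix normal graphical models account for this correlation through a second, temporal covariance matrix (Leng and Tang, 2012; Zhou, 2014). Kundu and Risk (2021) place an inverse-Wishart prior on the temporal covariance and a graphical lasso prior on the precision matrix. Their Theorem 1 asserts that the maximum a posteriori (MAP) estimator is accurate in three norms and recovers the signed network, for sub-Gaussian data whose covariance need not be separable.

The closest earlier result is that of Shu and Nan (2019), who treat the estimator of Rothman *et al.* (2008) under the same data model, with no temporal covariance to estimate. The standard route to such results is the primal-dual witness argument of Ravikumar *et al.* (2011). One solves a second optimization problem restricted to the true support, expands the matrix inverse and bounds the remainder, locates the restricted solution by Brouwer's theorem, and verifies that it solves the original problem. Graczyk *et al.* (2025) identified a missing factor in that argument, and sharpened and extended it. Their proof also uses a restricted problem, residual bounds, and a fixed point.

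We give an argument that needs none of these steps. Let $R_0$ be the true correlation matrix, $\hat\Theta$ the estimate of its inverse, and $W=\hat\Theta^{-1}$. Then

$$R_0(\hat\Theta-R_0^{-1})W=R_0-W,$$

and the optimality conditions already place $W$ entrywise close to $R_0$. With $W$ held fixed, this equation is linear in the estimation error and its operator is positive definite. A projection in the corresponding inner product then excludes false edges. The estimated temporal covariance is controlled by a single trace identity.

Several ingredients are borrowed. The entrywise constraint on $W$ and the trace identity are standard in graphical lasso duality (Banerjee *et al.*, 2008). Projection onto the true support comes from the analysis of the linear lasso (Tropp, 2006; Zhao and Yu, 2006). The use of the Hanson–Wright inequality for this data model is due to Shu and Nan (2019). The step that we have not seen elsewhere is the projection in the inner product defined jointly by $R_0$ and $W$.

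We do not prove the theorem with its printed hypotheses, because that statement is false. We prove every conclusion after correcting a normalization, adding a rate to the assumption on the prior, and changing the admissible range of the tuning parameter. Section 2 defines the estimator, Section 3 states the theorem, and Section 4 shows that each change is needed. Appendix A contains the whole proof of the theorem, and Appendix B verifies the counterexamples. We work from the main text of Kundu and Risk (2021), as their Supporting Information was not available to us.

## 2 | METHODOLOGY

### 2.1 | The estimator

For a matrix $A$, let $\|A\|_2$, $\|A\|_F$, and $\|A\|_1$ be the spectral norm, the Frobenius norm, and the largest absolute column sum. Write $|A|_\infty=\max_{k,l}|A_{kl}|$ and $|A|_{1,\mathrm{off}}=\sum_{k\ne l}|A_{kl}|$.

The data form a $T\times v$ matrix $X$, with $T\ge2$ time points and $v\ge3$ nodes. Let $\hat\sigma_k^2$ be the sample variance of column $k$, with divisor $T$. Centering each column and dividing it by $\hat\sigma_k$ gives a matrix $Y$, and $\hat R=Y^\top Y/T$ is the sample correlation matrix.

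The temporal covariance $\mathcal K$ has an inverse-Wishart prior with $b$ degrees of freedom and scale matrix $D\succ0$. Put $N=b+v+T+1$. Up to an additive constant, twice the negative log-posterior is

$$Q(\Theta,\mathcal K)=-T\log\det\Theta+N\log\det\mathcal K+\operatorname{tr}\{\mathcal K^{-1}(D+Y\Theta Y^\top)\}+T\lambda|\Theta|_{1,\mathrm{off}},\tag{1}$$

where $\Theta,\mathcal K\succ0$ and $\lambda>0$. Kundu and Risk (2021) specify the penalty up to proportionality. We scale it so that the update of $\Theta$ is the estimator of Rothman *et al.* (2008) with parameter $\lambda$. A MAP estimator $(\hat\Theta,\hat{\mathcal K})$ minimizes (1), and the estimated precision matrix $\hat\Omega_\lambda$ has entries $\hat\omega_{kl}=\hat\theta_{kl}/(\hat\sigma_k\hat\sigma_l)$.

### 2.2 | Stationary pairs

Call $(\hat\Theta,\hat{\mathcal K})$ *stationary* if each component minimizes $Q$ when the other is held fixed. Every MAP estimator is stationary. The first-order conditions are $N\hat{\mathcal K}=D+Y\hat\Theta Y^\top$ and

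$$\hat\Theta^{-1}=G+\lambda Z,\qquad Z_{kk}=0,\quad |Z_{kl}|\le1,\quad Z_{kl}\hat\theta_{kl}=|\hat\theta_{kl}|\ \ (k\ne l),\tag{2}$$

where $G=Y^\top\hat{\mathcal K}^{-1}Y/T$. Define $B=\hat{\mathcal K}^{-1/2}Y\hat\Theta Y^\top\hat{\mathcal K}^{-1/2}\succeq0$. Rearranging the first condition, and taking the trace of (2) against $\hat\Theta$, we obtain

$$\hat{\mathcal K}^{-1/2}D\hat{\mathcal K}^{-1/2}=NI-B,\qquad \operatorname{tr}B=T(v-\lambda|\hat\Theta|_{1,\mathrm{off}}).\tag{3}$$

The following lemmas hold for every standardized data matrix $Y$ (proofs in Appendix A).

**Lemma 1.** *If $\max\{Tv/b,\|D/b-I\|_2\}\le u\le1/3$, then every stationary pair satisfies $|G-\hat R|_\infty\le3u$.*

**Lemma 2.** *If $N>Tv$, then a MAP estimator exists.*

## 3 | THEORETICAL PROPERTIES

The data follow the model

$$\operatorname{vec}(X)=H\mathbf e,\tag{4}$$

where $H$ is a deterministic $vT\times m$ matrix. The $e_j$ are independent, with mean zero, variance one, and $(E|e_j|^k)^{1/k}\le Kk^{1/2}$ for all $k\ge1$. We allow $m=\infty$, with convergence in mean square. Every row of $X$ has covariance $\Omega_0^{-1}$, standard deviations $\sigma_1,\dots,\sigma_v$, and correlation matrix $R_0$. Column $k$ has the $T\times T$ correlation matrix $R_{[k]}$.

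Let $S_0$ be the set of ordered pairs $(k,l)$, diagonal included, with $\omega_{0,kl}\ne0$. Let $d^*$ be the largest number of nonzero entries in a row of $\Omega_0$. Put

$$\Gamma=R_0\otimes R_0,\qquad \kappa_R=\|R_0\|_1,\qquad \kappa=\|\Gamma^{-1}\|_1.$$

Each of $d^*,\kappa_R,\kappa$ is at least one. For a constant $M$, and $g_F,g_2,\beta,\nu_0$ as below, define

$$u_1=\max\Big\{\frac{g_2\log v}{T},\sqrt{\frac{g_F\log v}{T}}\Big\},\qquad \lambda=\frac{8Mu_1}{\beta},\qquad r=\{0.5+2.5(1+8/\beta)\kappa\}Mu_1\nu_0 .$$

These are the definitions of Kundu and Risk (2021). Assumptions (C1) and (C3) are also theirs.

(**C1**): The eigenvalues of $\Omega_0$ lie in $[\nu_0^{-1},\nu_0]$, and at most $s_v$ entries above its diagonal are nonzero.

(**C2′**): $\max_kT^{-1}\|R_{[k]}\|_F^2\le g_F$ and $\max_k\|R_{[k]}\|_2\le g_2$.

(**C3**): $\sum_{f\in S_0}|(\Gamma_{eS_0}\Gamma_{S_0S_0}^{-1})_f|\le1-\beta$ for every $e\notin S_0$, where $\beta\in(0,1]$.

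(**C4′**): $\max\{Tv/b,\|D/b-I\|_2\}\le Mu_1/6$.

(**C5**): $\lambda\le\beta\,\{3(1+\beta/8)d^*\kappa_R\kappa\}^{-1}$.

**Theorem 1.** *Suppose that $X$ follows (4), that (C1), (C2′), (C3), (C4′), and (C5) hold, and that $M\ge M_0$, where $M_0$ depends only on $K$. With probability at least $1-2/v$, a MAP estimator exists and every stationary pair satisfies the following.*

*(i) $|\hat\Omega_\lambda-\Omega_0|_\infty\le r$, $\ \|\hat\Omega_\lambda-\Omega_0\|_2\le r\min\{d^*,\sqrt{v+s_v}\}$, and $v^{-1/2}\|\hat\Omega_\lambda-\Omega_0\|_F\le r\sqrt{1+s_v/v}$.*

*(ii) $\hat\omega_{kl}=0$ for all $(k,l)\notin S_0$, and $\operatorname{sign}(\hat\omega_{kl})=\operatorname{sign}(\omega_{0,kl})$ whenever $|\omega_{0,kl}|>r$.*

These conclusions contain the printed ones, which have $v+s_v$ in place of $\sqrt{v+s_v}$ and no explicit probability. The printed condition $u_1=o(\min[1,\{(1+8/\beta)\kappa\}^{-1}])$ is not needed.

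The theorem follows from Lemmas 1 and 2 and the next two lemmas (proofs in Appendix A). Lemma 3 is deterministic and replaces the primal-dual witness argument.

**Lemma 3.** *Assume (C3). Let $\lambda=8\delta/\beta>0$ and $a=\lambda+\delta$, with $3d^*\kappa_R\kappa a\le\beta$. Suppose that $\hat\Theta\succ0$ satisfies (2) for some matrix $G$ with $|G-R_0|_\infty\le\delta$. Then $\hat\Theta$ vanishes off $S_0$ and $|\hat\Theta-R_0^{-1}|_\infty\le1.5\,\kappa a$.*

**Lemma 4.** *Assume (4) and (C2′), and put $q_{kl}=\hat\sigma_k\hat\sigma_l/(\sigma_k\sigma_l)$. There is a constant $L$, depending only on $K$, such that if $Lu_1<1$, then with probability at least $1-2/v$,*

$$\max_{k,l}|q_{kl}-1|\le Lu_1\quad\text{and}\quad|\hat R-R_0|_\infty\le2Lu_1 .$$

## 4 | THE PRINTED ASSUMPTIONS

### 4.1 | Description

Our hypotheses differ from those of Kundu and Risk (2021) in three places.

First, their (C2) has $v^{-1}$ where (C2′) has $T^{-1}$. This appears to be a misprint, since Shu and Nan (2019) divide by the number of time points. The printed version implies (C2′) when $v\le T$.

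Second, their (C4) requires only $b\to\infty$, $b>v$, and $D/b\to I$. Assumption (C4′) is substantially stronger.

Third, in place of (C5) they assume

$$\lambda\le\big[c_\beta\, d^*\max\{\kappa_R\kappa,\kappa_R^3\kappa^3\}\big]^{-1}.\tag{5}$$

The factor $c_\beta$ is typeset as $6(1+\beta)/8$ in an expression with an unmatched parenthesis, and is presumably $6(1+\beta/8)$. With the latter reading, (5) implies (C5) whenever $2\beta\kappa_R^2\kappa^2\ge1$, and in particular whenever $\beta\ge1/2$. With either reading, (5) gives $(d^*\kappa_R\kappa\lambda)^3\le\frac43(d^*\lambda)^2$. Hence for fixed $\beta$ and $M$, (5) eventually implies (C5) if $d^*u_1\to0$.

### 4.2 | Results

No two of the changes suffice without the third (proof in Appendix B).

**Proposition 1.** *Fix $M>0$ and either reading of (5). There are sequences of Gaussian models, with $v,T\to\infty$, that satisfy all printed hypotheses of Theorem 1 of Kundu and Risk (2021), and for which the probability that some stationary pair satisfies (i) and (ii) tends to zero. The sequence can be chosen so that any one of the following also holds: (a) (C2′) and (C5); (b) (C4′) and (C5); (c) (C2′) and (C4′).*

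We give two examples for (a), and neither depends on how the penalty is scaled. In the first, (ii) fails for $b$ as large as a constant times $Tv/\log^2v$, while (C4′) asks for $b$ of order $Tv\sqrt{\log v}$. For that family, our requirement on $b$ is therefore sharp up to logarithmic factors. In the second, the entries of $X$ are independent standard normal variables.

## 5 | DISCUSSION

The usual analysis linearizes the matrix inverse at the truth. It needs a fixed point theorem because the remainder is small only if the estimate is already known to be accurate. Our linear operator instead contains the fitted matrix $W$, whose accuracy is given by (2). Since Lemma 3 allows $G$ to depend on $\hat\Theta$, the nonconvexity of (1) causes no further difficulty.

Under (C4′) the prior keeps $\hat{\mathcal K}$ close to the identity. Theorem 1 therefore does not explain the gains from estimating temporal dependence that Kundu and Risk (2021) report in simulations with several subjects, and our single-subject counterexamples do not contradict those gains. We have not determined the smallest admissible $b$ for short-memory data.

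## APPENDIX A | PROOF OF THEOREM 1

**Proof of Lemma 1.** By (3), $0\preceq B\preceq TvI$. Also $b\le N\le b+Tv$, so the eigenvalues of $(NI-B)/b$ lie in $[1-u,1+u]$. By (3) again,

$$(1-u)\hat{\mathcal K}\preceq D/b\preceq(1+u)\hat{\mathcal K}.$$

The eigenvalues of $D/b$ also lie in $[1-u,1+u]$. Hence $\|\hat{\mathcal K}^{-1}-I\|_2\le2u/(1-u)\le3u$. The claim follows because the columns of $Y/\sqrt T$ are unit vectors. ∎

**Proof of Lemma 2.** Minimizing (1) over $\mathcal K$ leaves, up to a constant,

$$-T\log\det\Theta+N\log\det(I+D^{-1/2}Y\Theta Y^\top D^{-1/2})+T\lambda|\Theta|_{1,\mathrm{off}}.\tag{6}$$

Let $c=\min\{T/\|D\|_2,\,T\lambda/N\}$. Since $\det(I+F)\ge1+\operatorname{tr}F$ for $F\succeq0$, the last two terms sum to at least

$$N\log\{1+c\operatorname{tr}(\hat R\Theta)+c|\Theta|_{1,\mathrm{off}}\}\ge N\log(1+c\operatorname{tr}\Theta).$$

Thus (6) is at least $\sum_i\{(N/v)\log(1+c\mu_i)-T\log\mu_i\}$, where the $\mu_i$ are the eigenvalues of $\Theta$. Each summand tends to infinity as $\mu_i\to0$ or $\mu_i\to\infty$, so the minimum is attained. ∎

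**Proof of Lemma 3.** Write $R=R_0$, $W=\hat\Theta^{-1}$, $E=W-R$, and $\Delta=\hat\Theta-R^{-1}$. By (2), $E=G-R+\lambda Z$. Since $\Delta=\hat\Theta$ off $S_0$,

$$R\Delta W=-E,\qquad |E|_\infty\le a,\qquad \Delta_{kl}E_{kl}\ge(\lambda-\delta)|\Delta_{kl}|\quad\text{off }S_0.\tag{7}$$

As $R$ and $W$ are positive definite,

$$\langle F,F'\rangle=\operatorname{tr}(F^\top RF'W)=\sum_{k,l}F_{kl}(RF'W)_{kl}$$

is an inner product on all real $v\times v$ matrices. Write $\Delta=A+U$, where $A$ is the orthogonal projection of $\Delta$ onto the matrices supported on $S_0$. Then $RUW=0$ on $S_0$, and $U=\Delta$ off $S_0$. We show that $U=0$.

Let $x=\max_{(k,l)\in S_0}|(RAR)_{kl}|$. Since $\operatorname{vec}(RAR)=\Gamma\operatorname{vec}(A)$ and $A$ is supported on $S_0$, (C3) bounds the entries of $RAR$ off $S_0$ by $(1-\beta)x$. In particular $|RAR|_\infty=x$, so $|A|_\infty\le\kappa x$. Each row of $A$ has at most $d^*$ nonzero entries, and therefore

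$$|RAW-RAR|_\infty=|RAE|_\infty\le\kappa_R\,d^*\,\kappa x\,a\le\beta x/3 .$$

On $S_0$ we have $RAW=R\Delta W=-E$. This gives $x\le a+\beta x/3$, that is, $(1-\beta/3)x\le a$. Off $S_0$ it follows that

$$|(RAW)_{kl}|\le(1-2\beta/3)x\le(1-\beta/3)^2x\le(1-\beta/3)a\le\lambda-\delta,$$

where the last step uses $\beta a\ge8\delta$. Since $RUW=-E-RAW$, this bound and (7) give

$$\langle U,U\rangle=-\sum_{(k,l)\notin S_0}\Delta_{kl}\{E_{kl}+(RAW)_{kl}\}\le0 .$$

Hence $\Delta=A$ is supported on $S_0$, and $|\Delta|_\infty\le\kappa x\le1.5\,\kappa a$. ∎

**Proof of Lemma 4.** We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). For $\mathbf e$ as in (4) with $m<\infty$, any $m\times m$ matrix $F$, and $t>0$, it states that

$$\Pr(|\mathbf e^\top F\mathbf e-\operatorname{tr}F|>t)\le2\exp\big(-c\min\{t^2/\|F\|_F^2,\ t/\|F\|_2\}\big),$$

where $c>0$ depends only on $K$.

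Write column $k$ of $X$ as $\sigma_kH_k\mathbf e$, so that $H_kH_k^\top=R_{[k]}$. Let $P=I-\mathbf 1\mathbf 1^\top/T$ and $F=H_k^\top PH_l$. The sample covariance of columns $k$ and $l$, divided by $\sigma_k\sigma_l$, is $\hat C_{kl}=\mathbf e^\top F\mathbf e/T$. By (C2′),

$$\|F\|_2\le g_2,\qquad \|F\|_F^2=\operatorname{tr}(PR_{[k]}PR_{[l]})\le Tg_F,$$

$$|\operatorname{tr}F-T(R_0)_{kl}|=|\mathbf 1^\top H_lH_k^\top\mathbf 1|/T\le g_2\le Tu_1 .$$

Take $L=1+\max\{1,3/c\}$ and $t=(L-1)Tu_1$. The tail bound is then at most $2v^{-3}$. It also holds for $m=\infty$, because truncating $H$ preserves the two norm bounds and the truncated quadratic forms converge in mean. A union bound gives $|\hat C-R_0|_\infty\le Lu_1$ with probability at least $1-2/v$.

On this event, $q_{kl}=(\hat C_{kk}\hat C_{ll})^{1/2}$ is within $Lu_1$ of one, and $|\hat R_{kl}-\hat C_{kl}|=|\hat R_{kl}|\,|1-q_{kl}|\le Lu_1$. ∎

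**Proof of Theorem 1.** Put $M_0=4L$, $\delta=Mu_1$, and $a=\lambda+\delta$, so that $r=\nu_0(2.5\,\kappa a+0.5\,\delta)$. Assumption (C5) says that $3d^*\kappa_R\kappa a\le\beta$. In particular $\delta\le a/9\le1/27$.

Work on the event of Lemma 4. A MAP estimator exists by (C4′) and Lemma 2. For any stationary pair, Lemma 1 with $u=\delta/6$ gives

$$|G-R_0|_\infty\le|G-\hat R|_\infty+|\hat R-R_0|_\infty\le\delta/2+\delta/2 .$$

By Lemma 3, $\Delta=\hat\Theta-R_0^{-1}$ vanishes off $S_0$, and so does $\hat\Omega_\lambda$. By (C1), $\sigma_k\sigma_l\ge\nu_0^{-1}$ and $|\omega_{0,kl}|\le\nu_0$. Hence

$$|\hat\omega_{kl}-\omega_{0,kl}|=\frac1{q_{kl}}\Big|\frac{\Delta_{kl}}{\sigma_k\sigma_l}+(1-q_{kl})\omega_{0,kl}\Big|\le\frac{\nu_0(1.5\,\kappa a+\delta/4)}{1-\delta/4}\le\frac{0.6\,r}{1-\delta/4}\le\frac r{\sqrt2}.$$

This proves (ii) and the first bound in (i). The error matrix is symmetric, with at most $d^*$ nonzero entries per row and at most $v+2s_v$ in total. Its spectral norm is therefore at most $rd^*$. Its Frobenius norm, which also bounds the spectral norm, is at most $r\sqrt{v+s_v}$. ∎

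## APPENDIX B | PROOF OF PROPOSITION 1

Throughout, $D=bI$. In (a) and (b) we take $\Omega_0=I$ and $\beta=\nu_0=1$. Then $d^*=\kappa_R=\kappa=1$, so the printed conditions on $\lambda$ and $u_1$, and also (C5), hold eventually whenever $u_1\to0$.

**Part (a), first example.** Let $T=v=2^{2^j}$ and $n=(\log_2v)^2$, with $j\to\infty$. Form $X$ from $n$ independent $N(0,I_v)$ rows, each repeated $T/n$ times. Both versions of (C2) hold with $g_F=g_2=T/n$, and $u_1\asymp(\log v)^{-1/2}$. Any $b$ with $v<b\le Tv/(2n)$ satisfies the printed (C4).

If a stationary pair satisfies (ii), then $\hat\Theta$ is diagonal, and (3) gives $\operatorname{tr}B=Tv$. But $B$ has rank at most $n$, and $B\prec NI$ by (3). Thus $\operatorname{tr}B\le nN<Tv$ for large $v$, a contradiction.

**Part (a), second example.** In the first example, (6) is unbounded below along $\Theta=tI$. The printed theorem also fails when a MAP estimator exists. Let $X$ have independent $N(0,1)$ entries, with $T=v^3$ and $b=v+1$. Both versions of (C2) hold with $g_F=g_2=v^2$, and then $u_1\to0$ and $r\to0$. Lemma 4, applied with $g_F=g_2=1$, shows that $\|\hat R-I\|_2$ and $\max_k|\hat\sigma_k-1|$ tend to zero in probability.

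Let $\mu_1,\dots,\mu_v$ be the eigenvalues of $\hat R\Theta$. Up to a constant, the first two terms of (6) equal $\sum_i\{N\log(1+T\mu_i/b)-T\log\mu_i\}$. Since $N>T$, a MAP estimator exists.

If a stationary pair satisfies (i) and (ii), then $\hat\Theta$ is diagonal with entries tending uniformly to one, so every $\mu_i$ eventually exceeds $1/2$. The $v$ nonzero eigenvalues of $B$ are $NT\mu_i/(b+T\mu_i)$. As $N=T+2b$, each exceeds $T$. This contradicts $\operatorname{tr}B\le Tv$.

**Part (b).** Use $n$ repeated rows as in the first example, now with $T=n^2$ and $v=n^4$. The printed (C2) permits $g_F=1$ and $g_2=n$, so that $u_1=(\log v)/n$. Choose $b$ to satisfy (C4′). If $\hat\Theta$ is diagonal, then $|G_{12}|\le\lambda$ by (2), and Lemma 1 gives $|\hat R_{12}|=O(n^{-1}\log n)$. The probability of this tends to zero, since $\sqrt n\,\hat R_{12}$ converges in law to $N(0,1)$.

**Part (c).** *The model.* Let $\beta\le1/2$, to be chosen below, and put $\alpha=\sqrt{2-\beta}-1$, so that $2\alpha+\alpha^2=1-\beta$. Take disjoint node sets $V_0,V_1,V_2$ of sizes $p,3,3$, with $p\to\infty$. The Gaussian variables in $V_0$ have variance one and pairwise correlation $1/p$. Their average $\bar x$ has variance $\tau=(2p-1)/p^2$. For $h=1,2$, set

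$$x_{V_h}=\alpha\bar x\mathbf 1+(1-\alpha^2\tau)^{1/2}\xi_h,$$

where $\xi_1,\xi_2\sim N(0,C)$ are independent of each other and of $x_{V_0}$, and

$$C=\begin{pmatrix}1&2/3&2/3\\2/3&1&0\\2/3&0&1\end{pmatrix},\qquad C^{-1}=\begin{pmatrix}9&-6&-6\\-6&5&4\\-6&4&5\end{pmatrix}.$$

Add independent standard normal nodes until $v=p^3$, and take $T=v$ independent rows.

The true graph consists of the cliques $V_0\cup V_1$ and $V_0\cup V_2$, together with isolated nodes. The blocks of $\Omega_0$ on $V_1$ and $V_2$ tend to $C^{-1}$. Its off-diagonal entries within $V_0$ are asymptotic to $-1/(2p)$. Its entries between a node of $V_0$ and the three nodes of $V_h$ are asymptotic to $(3\alpha/p)(1,-1,-1)$. Thus $d^*=p+6$, the quantities $\nu_0,\kappa_R,\kappa$ are bounded by absolute constants, and all nonzero entries eventually exceed $1/(3p)$ in absolute value.

*Assumption (C3).* Let $A$ be supported on $S_0$, and let $i\in V_1$ and $j\in V_2$. Put $y=\mathbf 1_{\{i\}}-\alpha\mathbf 1_{V_0}/p$ and $z=\mathbf 1_{\{j\}}-\alpha\mathbf 1_{V_0}/p$. Then $R_0y$ is supported on $V_1$ and $R_0z$ on $V_2$, so $y^\top R_0AR_0z=0$. This expresses $(R_0AR_0)_{ij}$ as a combination of the entries of $R_0AR_0$ on $S_0$, with total absolute weight $2\alpha+\alpha^2=1-\beta$. The pair $(j,i)$ is treated in the same way, and all other entries of $R_0AR_0$ off $S_0$ vanish. Hence (C3) holds.

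*The parameters.* Choose an absolute constant $c\le1/2$ so small that $\lambda=c/p$ satisfies (5) and gives $r<1/(3p)$, for every $\beta\le1/2$. This is possible because $r\le3\nu_0\kappa\lambda$. Now fix $\beta<c$. Take

$$g_F=g_2=\frac{T}{\log v}\Big(\frac{\beta c}{8Mp}\Big)^2\asymp\frac p{\log p},\qquad b=Tvp^2 .$$

For large $p$, we have $8Mu_1/\beta=c/p$, and all printed hypotheses hold along with (C2′) and (C4′). Lemma 1 with $u=p^{-2}$ and Lemma 4 with $g_F=g_2=1$ give $|G-R_0|_\infty=o(1/p)$ for every stationary pair, with probability tending to one.

*The contradiction.* On this event, suppose that (ii) holds. Let $W=\hat\Theta^{-1}$, and let $i$ and $j$ be the first nodes of $V_1$ and $V_2$. The signs in (2) give, uniformly over distinct $k,l\in V_0$,

$$pW_{ik}\to2\alpha+c,\qquad pW_{jk}\to2\alpha+c,\qquad pW_{kl}\to1-c,\qquad W_{kk}\to1 .$$

In particular, $W_{V_0V_0}=I+(1-c)\mathbf 1\mathbf 1^\top/p+o(1)$ in spectral norm. Since $V_0$ separates $V_1$ from $V_2$ in the graph of $\hat\Theta$, we have $W_{ij}=W_{iV_0}W_{V_0V_0}^{-1}W_{V_0j}$. Also $(R_0)_{ij}=\alpha^2\tau$. Therefore

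$$p(W_{ij}-G_{ij})\to\frac{(2\alpha+c)^2}{2-c}-2\alpha^2=c\,\frac{2-2\beta+c}{2-c}>c .$$

This contradicts the bound $|W_{ij}-G_{ij}|\le\lambda=c/p$ in (2). ∎
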